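\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[T1]{fontenc}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmq}{Remark}[section]

\newcommand\M{{\cal M}}
\newcommand\Rset{\mathbb R}
\newcommand\Ex{\mathbb E}
\newcommand\Var{\operatorname{Var}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\eps{\varepsilon}
\def\barF{\overline{F}}

\title{Estimating the $\M$-index under long memory: consistency without mixing rates and the best attainable rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the tail index, and more generally the $\M$-index, of $X_i=f(Z_i)$, where $f$ is an unknown measurable function and $(Z_i)$ is a stationary Gaussian sequence of any dimension. If the correlations of $(Z_i)$ tend to $0$ in operator norm, however slowly, Cadena's estimator, built on one order statistic, is strongly consistent for every $k=o(n)$. In dimension one, ergodicity suffices for weak consistency with a data-driven $k$. In contrast, no estimator is consistent for all $\beta$-mixing sequences with Pareto tails. For Hall-type tails with known second order parameter, and a mildly regular bound on the correlations, we find the minimax rate and attain it without knowing the bound. Under sufficiently strong polynomial memory, the Hill estimator with deterministic $k$ misses this rate by a factor of order at least $\log n$. The main tool is an inequality for the number of visits of a Gaussian sequence to an arbitrary set.
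\end{abstract}

\section{Introduction}

The heaviness of a tail $\barF=1-F$ is usually measured by assuming that $\barF$ is regularly varying and estimating its tail index $\alpha$, most often with the estimator of Hill \cite{Hill}. For independent observations the limits of this approach are known. If $\barF(x)=Cx^{-\alpha}(1+O(x^{-\rho\alpha}))$, the best attainable rate is $n^{-\rho/(2\rho+1)}$, as shown by Hall and Welsh \cite{HW}, and the Hill estimator attains it.

Cadena and Kratz \cite{CK} studied a larger class $\M$. A tail belongs to $\M$, with $\M$-index $-\alpha$, if and only if
\begin{equation}\label{M}
\lim_{x\to\infty}\frac{\log\barF(x)}{\log x}=-\alpha .
\end{equation}
From \eqref{M}, Cadena \cite{Cadena} derived the estimator
\begin{equation}\label{cadena}
\hat\alpha(k)=\frac{\log(n/k)}{\log X_{n-k:n}},
\end{equation}
where $X_{1:n}\le\dots\le X_{n:n}$ are the order statistics. He proved its consistency for independent data and argued that it gains a factor $\log(n/k)$ over the classical estimators. That argument uses the true value of $C$. When $C$ is unknown, the bound of Hall and Welsh applies. So the question remains whether working on the logarithmic scale of \eqref{M} has any advantage when the tail is regularly varying. We show that it has one for dependent data.

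Results on the Hill estimator for time series usually link $k$ to the speed at which dependence decays (see e.g. \cite{Hsing,Drees}). Estimators on the logarithmic scale were studied under dependence by Zeevi and Glynn \cite{ZG} and McElroy and Politis \cite{MP}. Kulik and Soulier \cite{KS} proved that, in long memory stochastic volatility models whose heavy tail comes from the independent noise, the Hill estimator keeps the rate of the independent case. For a scalar Gaussian sequence with correlations $r(j)$, maxima behave as under independence when Berman's condition $r(j)\log j\to0$ holds \cite{Berman}, and in general not otherwise \cite{MY}. Their first order growth only requires $r(j)\to0$ \cite{Pickands}.

We consider all sequences $X_i=f(Z_i)$ with $(Z_i)$ stationary Gaussian and $f$ measurable. No monotonicity, smoothness or product form is required of $f$. The results are the following.
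\begin{itemize}
\item If the correlations tend to $0$ in operator norm, \eqref{cadena} is strongly consistent on $\M$ for every $k=o(n)$ (Theorem \ref{strong}). For scalar $(Z_i)$, ergodicity suffices for weak consistency with a data-driven $k$ (Theorem \ref{weak}). The Gaussian structure matters: under $\beta$-mixing alone, no estimator is consistent (Theorem \ref{none}).
\item Suppose the correlations are bounded by a nonincreasing sequence $r(j)\to0$ satisfying the regularity condition \eqref{reg} below, and put
\begin{equation}\label{taus}
\bar r_n=\frac1n\sum_{j=0}^{n-1}r(j),\qquad s_n=\sqrt{\bar r_n\log n},\qquad \tau_n=n^{-\rho/(2\rho+1)} .
\end{equation}
For Hall-type tails the minimax rate is
\begin{equation}\label{psi}
\psi_n=\frac{\tau_n+s_n+s_n^2}{\log(e+s_n/\tau_n)} .
\end{equation}
A scale-free variant of \eqref{cadena}, which uses $\rho$ but not $r$, attains it. If $\liminf s_n>0$, so that Berman's condition fails for $r$, then \eqref{cadena} itself attains it, with $C$ unknown (Theorem \ref{rate}).
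\item With any deterministic $k$, the worst-case error of the Hill estimator is of order at least $\sqrt{r(n)\log(1/r(n))}$. Under strong polynomial memory this is of order $\psi_n\log n$. For each sequence $k=o(n)$, the Hill estimator is even inconsistent for some model covered by Theorem \ref{strong}, with an exact Pareto margin and infinite-dimensional $Z_i$ (Theorem \ref{hill}).
\end{itemize}
We know of no earlier determination of the minimax rate in a regime where the memory dominates.

Section \ref{main} contains the model, the basic inequality, and the results on consistency and rates. Section \ref{comparison} makes the comparison with the Hill estimator. Conclusions follow, and Theorem \ref{none} is proved in the appendix.

\section{Main results}\label{main}

Throughout, $\alpha>0$ and $\gamma=1/\alpha$. The letter $K$ denotes positive constants that may change from line to line.

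\subsection{Defining the model}

Let $1\le d\le\infty$. Let $(Z_i)_{i\in\mathbb Z}$ be a stationary Gaussian sequence in $\Rset^d$ such that the coordinates of $Z_0$ are independent and standard normal. Let $R(j)$ be the operator norm of the matrix $\Ex Z_0Z_j^{\top}$. Then $R(0)=1$ and $R(-j)=R(j)\le1$. For finite $d$, the condition $R(j)\to0$ just says that all covariances tend to $0$.

We call $X_i=f(Z_i)$, with $f$ measurable, a \emph{subordinated sequence}. The observations are positive and have distribution $F$. Gaussian copula models, stochastic volatility models with Gaussian log-volatility and independent noise, and functions of finitely many lags of these are all of this form.

Put $Q(t)=\inf\{x:\barF(x)\le e^{-t}\}$. Add to $Z_i$ an independent white noise coordinate, which does not change $R$, and use it to randomize $F(X_i)$ at the atoms of $F$. This gives a subordinated sequence $(E_i)$ of standard exponential variables with $X_i=Q(E_i)$ almost surely. Writing $N_n(t)=\#\{1\le i\le n:E_i>t\}$, we have
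\begin{equation}\label{dual}
X_{n-k:n}=Q(E_{n-k:n}),\qquad E_{n-k:n}>t\iff N_n(t)>k .
\end{equation}
By monotone inversion, \eqref{M} gives $\log Q(t)/t\to\gamma$.

\subsection{An inequality for the number of exceedances}

Markov's inequality bounds $N_n(t)$ from above under any dependence. The difficulty is the bound from below, since the variance of $N_n(t)$ can be far larger than its squared mean. The next lemma gives this bound with no summability of the correlations.

\begin{lem}\label{key}
Let $G\subset\Rset^d$ be measurable, $p=P(Z_0\in G)$ and $N=\sum_{i=1}^n1_G(Z_i)$. Let $0<\eps<1/2$ and $\Delta\ge\#\{j:|j|<n,\ R(j)>\eps\}$. Then
$$
\Ex\,\frac1{\Delta/\eps+N}\ \le\ \frac1{\Delta/\eps+n\,p^{1/(1-2\eps)}} .
$$
\end{lem}

\begin{proof}
Put $q=1/(1-2\eps)$. Let $g$ be a smooth function of finitely many coordinates, with bounded derivatives and $0<\inf g\le\sup g\le1$. Discard the other coordinates. Let $(B_1(t),\dots,B_n(t))_{0\le t\le1}$ be a Brownian motion whose value at time $1$ has the law of $(Z_1,\dots,Z_n)$. Each $B_i$ is a standard Brownian motion. Set
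$$
u(t,z)=\Ex\,g(z+\sqrt{1-t}\,Z_0),\qquad v_i=u(t,B_i(t))^q,\qquad a_i=\nabla_z\log u(t,B_i(t)).
$$
Since $u(t,B_i(t))$ is a martingale, It\^o's formula gives
$$
dv_i=q\,v_i\,a_i\cdot dB_i+\tfrac12q(q-1)\,v_i|a_i|^2\,dt .
$$
Let $S=\Delta/\eps+\sum_iv_i$ and $D=\sum_iv_i|a_i|^2$. Separate the pairs with $R(i-j)\le\eps$ from the others, of which there are at most $\Delta$ for each $i$. The Cauchy--Schwarz inequality and $v_i\le1$ give
\begin{align*}
\frac1{q^2}\frac{d\langle S\rangle}{dt}
&\le\sum_{i,j}R(i-j)\,v_iv_j|a_i||a_j|
\le\eps\Big(\sum_iv_i|a_i|\Big)^2+\Delta\sum_iv_i^2|a_i|^2\\
&\le\Big(\eps\sum_iv_i+\Delta\Big)D=\eps SD .
\end{align*}
So the drift of $1/S$ is at most $S^{-2}D\,\{q^2\eps-\frac12q(q-1)\}$, which is $0$. Thus $1/S$ is a bounded supermartingale, and
$$
\Ex\Big(\Delta/\eps+\sum_ig(Z_i)^q\Big)^{-1}\le\Big(\Delta/\eps+n\,(\Ex g(Z_0))^q\Big)^{-1}.
$$
Take a sequence of such functions with $g(Z_0)\to1_G(Z_0)$ in probability, and use bounded convergence.
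\end{proof}

If $\eps\le1/4$, then $1/(1-2\eps)\le1+4\eps$. Lemma \ref{key} and Markov's inequality therefore give
\begin{equation}\label{low}
P\big(N_n(t)\le y\big)\le\frac{2y}{n}\,e^{(1+4\eps)t}\qquad(t\ge0,\ y\ge\Delta/\eps).
\end{equation}

\begin{rmq}
For equal correlations $\eps$ and $n\to\infty$, Lemma \ref{key} becomes a case of Borell's reverse hypercontractivity \cite{Borell}. The use of It\^o's formula for such inequalities goes back to Neveu \cite{Neveu}. Related inequalities for several Gaussian vectors are due to Neeman \cite{Neeman} and to Chen, Dafnis and Paouris \cite{CDP}. They concern products, and assume nonnegative scalar correlations or spectral bounds on the whole covariance matrix.
\end{rmq}

We also need a standard bound.

\begin{lem}\label{cov}
For $t\ge0$, we have $e^{2t}\Cov\big(1_{\{E_0>t\}},1_{\{E_j>t\}}\big)\le\min\big(e^t,\,e^{2R(j)t}-1\big)$.
\end{lem}

\begin{proof}
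The first bound is immediate. Let $w_m$ be the squared norm of the component of $1_{\{E_0>t\}}$ in the $m$th Wiener chaos. Then $P(E_0>t,E_j>t)\le\sum_{m\ge0}R(j)^mw_m$. Nelson's hypercontractive inequality gives $\sum_{m\ge0}x^mw_m\le\|1_{\{E_0>t\}}\|_{1+x}^2\le e^{-2t(1-x)}$ for $0\le x\le1$. See \cite{Janson}, Chapters 4 and 5, for both facts.
\end{proof}

\subsection{Consistency}

Fix $0<\eps\le1/12$. For integers $l\ge1$, consider the inequalities
\begin{equation}\label{two}
\text{(a)}\quad N_n(l)>ne^{-(1+6\eps)l},\qquad\qquad\text{(b)}\quad N_n(l)\le ne^{-(1-\eps)l}.
\end{equation}
Let $L=\log(n/k)$. If (a) holds at $l=\lfloor L/(1+6\eps)\rfloor$ and (b) holds at $l=\lceil L/(1-\eps)\rceil$, then \eqref{dual} gives
\begin{equation}\label{sand}
\frac L{1+6\eps}-1\le E_{n-k:n}\le\frac L{1-\eps}+1 .
\end{equation}
Now $1/\hat\alpha(k)=\log Q(E_{n-k:n})/L$. So consistency on $\M$ follows once $L\to\infty$ and \eqref{sand} is proved for each $\eps$.

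\subsubsection{Weak consistency under ergodicity}

A scalar stationary Gaussian sequence is ergodic if and only if $n^{-1}\sum_{j=0}^{n-1}R(j)\to0$. Suppose that $X_1,\dots,X_{2n}$ are observed. Put $Y_i=X_i/(1+X_i)$ and
$$
\hat c_j=\frac1n\sum_{i=1}^nY_iY_{i+j}-\Big(\frac1n\sum_{i=1}^nY_i\Big)^2,\qquad
\hat v=\frac1n\sum_{j=0}^{n-1}|\hat c_j|,\qquad
\hat k=\min\big(n-1,\lfloor n\sqrt{\hat v}\rfloor+1\big).
$$

\begin{teo}[Weak consistency]\label{weak}
Let $X_i=f(Z_i)$ with $d=1$ and $(Z_i)$ ergodic, and let $\barF\in\M$ have $\M$-index $-\alpha$. Then $\hat\alpha(\hat k)$, computed from the order statistics of $X_1,\dots,X_n$, converges to $\alpha$ in probability.
\end{teo}

\begin{proof}
Let $c(j)=\Ex Z_0Z_j$. The Hermite expansion gives $\Cov(Y_0,Y_j)=\Gamma(c(j))$, where $\Gamma(x)=\sum_{m\ge1}w_mx^m$, $w_m\ge0$ and $\sum w_m=\Var Y_0\in(0,1]$. We claim that
\begin{equation}\label{acf}
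\max_{0\le j<n}\Ex\,|\hat c_j-\Gamma(c(j))|\to0 .
\end{equation}
Write $Y_i=y(Z_i)$. Replacing $y$ by a smooth Lipschitz function $\tilde y$ with values in $[0,1]$ changes the left side by at most $8\,\Ex|y(Z_0)-\tilde y(Z_0)|$, which can be made arbitrarily small. For $\tilde y$, both averages in $\hat c_j$ have partial derivatives bounded by $K/n$. By the Gaussian Poincar\'e inequality their variances are at most $Kn^{-2}\sum_{i,i'\le2n}|c(i-i')|$, which tends to $0$. This proves \eqref{acf}. Since $|\Gamma(x)|\le|x|$, we get $\Ex\hat v\to0$. Hence $\hat L=\log(n/\hat k)\to\infty$ in probability.

Let $\Delta_n=\#\{j:|j|<n,\ |c(j)|>\eps\}$, so that $1\le\Delta_n=o(n)$. There is a set $J\subset\{0,\dots,n-1\}$, with $|J|\ge\Delta_n/4$, on which $c$ has constant sign and modulus larger than $\eps$. The average of $(Z_j)_{j\in J}$ has covariance of modulus at least $\eps$ with $Z_0$, so its variance is at least $\eps^2$. Hence $\sum_{j\in J}c(i-j)\ge\eps^2|J|$ for some $i\in J$, and at least $\eps^2|J|/2$ of these terms are at least $\eps^2/2$. Therefore
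$$
J'=\{0\le j<n:c(j)\ge\eps^2/2\}\quad\text{satisfies}\quad|J'|\ge\eps^2\Delta_n/16 .
$$
By \eqref{acf}, the average of $|\hat c_j|$ over $J'$ exceeds $\Gamma(\eps^2/2)/2>0$ with probability tending to $1$. On this event $\hat v\ge\Delta_n/(Kn)$, and so, for large $n$,
$$
\hat L\le\tfrac12\log(Kn/\Delta_n)\le L_n^*:=\tfrac23\log(\eps n/\Delta_n).
$$
For $l\le L_n^*$ we have $ne^{-(1+6\eps)l}\ge\Delta_n/\eps$. By \eqref{low}, inequality \eqref{two}(a) then fails with probability at most $2e^{-2\eps l}$. For any $l$, inequality \eqref{two}(b) fails with probability at most $e^{-\eps l}$. These bounds are summable in $l$ and $\hat L\to\infty$ in probability. Hence \eqref{sand} holds at $\hat k$ with probability tending to $1$.
\end{proof}

\subsubsection{Strong consistency without a mixing rate}

When the correlations tend to $0$, the dimension is arbitrary and $k$ needs no tuning.

\begin{teo}[Strong consistency]\label{strong}
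Let $(X_i)$ be a subordinated sequence with $R(j)\to0$, and let $\barF\in\M$ have $\M$-index $-\alpha$. If $k_n\ge1$ and $k_n/n\to0$, then
$$
\max_{1\le k\le k_n}|\hat\alpha(k)-\alpha|\to0\quad\text{almost surely.}
$$
\end{teo}

\begin{proof}
We use the maximal ergodic inequality: a nonnegative stationary sequence $(U_i)$ satisfies $P(\sup_nn^{-1}\sum_{i\le n}U_i>y)\le\Ex U_1/y$. It shows that \eqref{two}(b) holds for all $n$ simultaneously, outside an event of probability at most $e^{-\eps l}$.

The number $\Delta=\#\{j\in\mathbb Z:R(j)>\eps\}$ is finite. Given $l$, cut time into blocks of length $m=\lceil e^{(1+6\eps)l}\rceil$. Put $y=me^{-(1+5\eps)l}$, which exceeds $\Delta/\eps$ for large $l$. Call a block bad if it contains at most $y$ indices with $E_i>l$. By \eqref{low}, a block is bad with probability at most $2e^{-\eps l}$. By the maximal inequality, outside an event of probability at most $4e^{-\eps l}$, at most half of the first $M$ blocks are bad, for every $M\ge1$. In that case, for large $l$ and all $n\ge m$,
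$$
N_n(l)>\frac y2\Big\lfloor\frac nm\Big\rfloor\ge\frac n4\,e^{-(1+5\eps)l}\ge ne^{-(1+6\eps)l}.
$$
By the Borel--Cantelli lemma, almost surely for all large $l$, (b) holds for every $n$ and (a) holds for every $n\ge e^{(1+6\eps)l}$. The last restriction is met at $l=\lfloor L/(1+6\eps)\rfloor$, because $e^L\le n$. So almost surely \eqref{sand} holds for all pairs $(k,n)$ with $n/k$ large enough.
\end{proof}

\subsubsection{No consistency under $\beta$-mixing alone}

The Gaussian structure cannot be replaced by $\beta$-mixing (absolute regularity), even for tails that are eventually exactly Pareto. The proof is in the appendix.

\begin{teo}\label{none}
No estimator converges in probability to $\alpha$ for every stationary $\beta$-mixing sequence whose tail equals $Cx^{-\alpha}$ for all large $x$, with some $C>0$ and $\alpha\in\{1,2\}$.
\end{teo}

\subsection{The best attainable rate of convergence}

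Fix $\rho>0$ and $A\ge2$. Let $\mathcal H$ be the class of distributions such that, for some $\alpha,C\in[1/A,A]$,
$$
\Big|\frac{\barF(x)}{Cx^{-\alpha}}-1\Big|\le Ax^{-\rho\alpha}\qquad(x\ge1).
$$
Inverting this relation gives $t_0$ and $K$, depending only on $\rho$ and $A$, such that
\begin{equation}\label{Q}
|\log Q(t)-\gamma(t+\log C)|\le Ke^{-\rho t}\qquad(t\ge t_0).
\end{equation}
An \emph{envelope} is a nonincreasing sequence $r$ with $r(0)=1$ and $r(j)\to0$. Let $\mathcal P(r)$ be the class of subordinated sequences with $F\in\mathcal H$ and $R(j)\le r(j)$ for all $j\ge0$. Our regularity condition is
\begin{equation}\label{reg}
r(j)=O\Big(r(j^2)+\frac1{\log j}\Big).\tag{r}
\end{equation}
It holds whenever $r(j)=O(1/\log j)$, and also for negative powers of $\log j$ or of its iterates. Iterating it gives, for each $\theta>0$,
\begin{equation}\label{iter}
r(\lceil n^\theta\rceil)\le K\big(r(n^4)+1/\log n\big)\le K\big(\bar r_n+1/\log n\big).
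\end{equation}

We now remove the scale from \eqref{cadena}. Put $\ell=(\log n)/(2\rho+1)$, so that $\tau_n=e^{-\rho\ell}=\sqrt{e^\ell/n}$. Put $W=\lceil\ell/2\rceil$ and $k_w=\lfloor ne^{w-\ell}\rfloor$. For $w=1,\dots,W$, define
$$
\hat\gamma_w=\frac1w\log\frac{X_{n-k_0:n}}{X_{n-k_w:n}},\qquad b_w=\tau_ne^{2\rho w},\qquad I_w=[\hat\gamma_w-b_w,\ \hat\gamma_w+b_w].
$$
Up to rounding, $1/\hat\gamma_w$ is \eqref{cadena} applied to the $k_w$ largest observations divided by their threshold. Such slopes go back to de Haan and Resnick \cite{dHR} and Bacro and Brito \cite{BB}. Starting from $0$, move successively to the nearest point of $I_1$, of $I_2$, \dots, of $I_W$. The final point is our estimator $\tilde\gamma$. This is a form of Lepski's method \cite{Lepski}, in which the bias is the known quantity and the noise the unknown one. It uses neither $r$ nor $A$.

\begin{teo}[Minimax rate]\label{rate}
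Let $r$ be an envelope satisfying \eqref{reg}, and let $\psi_n$ be given by \eqref{taus} and \eqref{psi}.
\begin{enumerate}
\item[(i)] $\displaystyle\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P(r)}P\big(|\tilde\gamma-\gamma|>M\psi_n\big)=0$.
\item[(ii)] There is $c>0$ such that, for large $n$, every estimator $\hat\gamma$ based on $X_1,\dots,X_n$ satisfies
$$\sup_{\mathcal P(r)}P\big(|\hat\gamma-\gamma|\ge c\psi_n\big)\ge1/4 .$$
This holds already for $d=2$.
\item[(iii)] If $\liminf s_n>0$, then $\psi_n\asymp\bar r_n$, and (i) also holds for $1/\hat\alpha(\lfloor n^\kappa\rfloor)$, for any $0<\kappa<1$.
\end{enumerate}
\end{teo}

Write $\lambda_n=\log(e+s_n/\tau_n)$. We have $\psi_n\ge\tau_n$. We also have $\psi_n\to0$, because either $s_n\le\sqrt{\tau_n}$ or $\lambda_n\ge(\log n)/K$.

\subsubsection{Upper bound}

Let $T_L=E_{n-\lfloor ne^{-L}\rfloor:n}$. By \eqref{dual}, $T_L>t$ if and only if $N_n(t)>ne^{-L}$.

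\begin{lem}\label{dev}
Assume \eqref{reg} and let $0<\theta<1/2$. For large $n$, uniformly over subordinated sequences with $R\le r$ and over $\theta\log n\le L\le(1-\theta)\log n$,
$$
\Ex|T_L-L|\le K\big(\sqrt{e^L/n}+s_n+s_n^2\big).
$$
\end{lem}

\begin{proof}
Put $j_n=\lceil n^{\theta/3}\rceil$, $\eps=r(j_n)+1/\log n$ and $\Delta=2j_n$. For large $n$ we have $\eps\le1/4$ and $\Delta/\eps\le ne^{-L}$. By \eqref{iter}, $\eps\log n\le K(1+s_n^2)$. For $y\ge0$, Markov's inequality gives $P(T_L>L+y)\le e^{-y}$, and \eqref{low} gives $P(T_L\le L-y)\le2e^{4\eps L-y}$. Hence
\begin{equation}\label{exp}
P(|T_L-L|>y)\le3\exp\{K(1+s_n^2)-y\}.
\end{equation}
This yields $\Ex|T_L-L|\le K(1+s_n^2)$, which suffices when $s_n\ge1$.

Let $s_n<1$ and $|t-L|\le1$. Fix $j_0$ with $r(j_0)\le1/4$, and sum the bound of Lemma \ref{cov} over $0\le j<n$. The lags $j<j_0$ contribute at most $j_0e^t$. The lags $j_0\le j<j_n$ contribute at most $j_ne^{t/2}\le e^t$. For $j\ge j_n$ we have $r(j)t\le K$, so each such lag contributes at most $Kr(j)t$. Thus
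$$
\Var\big(e^tN_n(t)/n\big)\le Kv^2,\qquad\text{where } v^2=e^L/n+s_n^2 .
$$
Chebyshev's inequality at $t=L\pm y$ gives $P(|T_L-L|>y)\le Kv^2/y^2$ for $0<y\le1$. For $y>1$, this probability is at most $K\min(v^2,e^{-y})\le Kve^{-y/2}$, by \eqref{exp}. Integration in $y$ gives $\Ex|T_L-L|\le Kv$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate} (i) and (iii)]
If $T_L\ge t_0$, then \eqref{Q} gives
\begin{equation}\label{QT}
|\log Q(T_L)-\gamma(L+\log C)|\le K\big(|T_L-L|+e^{-\rho L}\big),
\end{equation}
as one sees by treating $|T_L-L|\le1$ and $|T_L-L|>1$ separately. By Lemma \ref{dev} and $s_n^2=o(\log n)$, the event $\Omega_n=\{T_{\ell/3}\ge t_0\}$ has probability tending to $1$ uniformly. Applying \eqref{QT} and Lemma \ref{dev} at $L=\ell$ and $L=\ell-w$, we get
\begin{equation}\label{risk}
\Ex\big[|\hat\gamma_w-\gamma|\,1_{\Omega_n}\big]\le\frac Kw\big(\lambda_n\psi_n+\tau_ne^{\rho w}\big).
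\end{equation}
Let $M\ge e$, and let $w_*$ be the least $w\ge1$ with $b_w\ge M\psi_n$. Then $b_{w_*}\le e^{2\rho}M\psi_n$. Since $b_W\ge1$, we have $w_*\le W$ for large $n$. With $x=s_n/\tau_n$,
$$
e^{2\rho w_*}\ge\frac{M(1+x)}{\log(e+x)}\ge\max\big(M,\sqrt{e+x}\big).
$$
In particular $w_*\ge\lambda_n/(4\rho)$. By \eqref{risk} and Markov's inequality,
$$
\sum_{w=w_*}^WP(\gamma\notin I_w,\ \Omega_n)\le K\sum_{w\ge w_*}\Big(\frac{\psi_n}{b_w}+e^{-\rho w}\Big)\le\frac K{\sqrt M}.
$$
Suppose $\gamma\in I_w$ for all $w\ge w_*$. Then step $w_*$ of the construction ends within $2b_{w_*}$ of $\gamma$, and no later step increases the distance to $\gamma$. This proves (i).

If $\liminf s_n>0$, then $\lambda_n\asymp\log n$ and $\psi_n\asymp\bar r_n$. For $k=\lfloor n^\kappa\rfloor$, Lemma \ref{dev} and \eqref{QT} show that $1/\hat\alpha(k)-\gamma=O_P((1+s_n^2)/\log n)=O_P(\bar r_n)$, uniformly on $\mathcal P(r)$. This proves (iii).
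\end{proof}

\subsubsection{Lower bound}

A shift of order $\sqrt{\bar r_n}$ of the Gaussian sequence cannot be reliably detected. The next lemma turns such a shift into a change of slope on a chosen part of the Pareto quantile plot.

\begin{lem}\label{tilt}
Let $r$ be an envelope, $n\ge1$, $3\le a\le b$ and $0<\delta\le1/2$. Assume that
\begin{equation}\label{cond}
\delta\,(t-a+2)\le\tfrac18\sqrt{\bar r_nt}\qquad(a<t\le b).
\end{equation}
Put $\Lambda(t)=t-\delta(\min(t,b)-a)_+$. There are subordinated sequences $(E_i)$ and $(E_i')$, with $d=2$ and $R\le r$, such that:
\begin{enumerate}
\item[(i)] $E_i$ and $\Lambda(E_i')$ are standard exponential;
\item[(ii)] the laws of $(E_1,\dots,E_n)$ and $(E'_1,\dots,E'_n)$ are within $1/4$ in total variation;
\item[(iii)] given all the $\min(E_i',b)$, the positive excesses $E_i'-b$ are independent and standard exponential.
\end{enumerate}
\end{lem}

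\begin{proof}
Let $V^{(m)}$ be the normalized moving sum of length $m$ of a Gaussian white noise. Its covariance is $(1-|j|/m)_+$. Take these sequences independent, and put
$$
V=\sum_{m\ge1}\sqrt{\pi_m}\,V^{(m)},\qquad\pi_m=r(m-1)-r(m).
$$
Then $V_i$ is standard normal and $0\le\Ex V_0V_j\le\sum_{m>j}\pi_m=r(j)$.

A sum $\sum_{i=1}^nx_iV_i^{(m)}$ involves $n+m-1$ noise variables, whose coefficients add up to $\sqrt m\sum x_i$. By the Cauchy--Schwarz inequality,
$$
\Var\Big(\sum_{i=1}^nx_iV_i\Big)\ge\Big(\sum_ix_i\Big)^2\sum_m\frac{\pi_m\,m}{n+m-1}
\ge\Big(\sum_ix_i\Big)^2\sum_m\frac{\pi_m\min(m,n)}{2n}=\frac{\bar r_n}2\Big(\sum_ix_i\Big)^2 .
$$
So $(V_1,\dots,V_n)$ has the law of a Gaussian vector plus an independent $\mathcal N(0,\bar r_n/2)$ variable common to all coordinates. With $h=\sqrt{\bar r_n}/4$, the laws of $(V_i)_{i\le n}$ and $(V_i+h)_{i\le n}$ are therefore within $h/\sqrt{\pi\bar r_n}<1/4$ in total variation.

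For $t>a$, define $g$ and $\mu$ by
$$
\Lambda'(t)e^{-\Lambda(t)}=e^{-t+g(t)},\qquad\mu(t)=g(t)/h+h/4 ,
$$
where $\Lambda'$ is the left derivative. By \eqref{cond}, $|g(t)|\le h\sqrt t/2$. Hence $\mu(t)^2\le t/2$. Let $\varphi$ and $\varphi_*$ be the centered normal densities with variances $1$ and $1/2$. Since $\varphi_*(v-\mu)\le\sqrt2\,e^{\mu^2}\varphi(v)$,
$$
\chi(v):=\int_a^\infty e^{-t}\varphi_*(v-\mu(t))\,dt\le2\sqrt2\,e^{-a/2}\varphi(v)\le\varphi(v).
$$
Consider the probability density in $(v,t)$ equal to
$$
e^{-t}\varphi_*(v-\mu(t))\quad(t>a),\qquad\frac{e^{-t}}{1-e^{-a}}\big(\varphi(v)-\chi(v)\big)\quad(0<t\le a).
$$
Its margins are standard normal and standard exponential. Choose a measurable $\Psi$ such that, for a standard normal $\xi$, the variable $\Psi(v,\xi)$ has the conditional law of $t$ given $v$. With a white noise $(\xi_i)$ independent of $V$, set
$$
E_i=\Psi(V_i,\xi_i),\qquad E_i'=\Psi(V_i+h,\xi_i).
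$$
Then (ii) holds and $E_i$ is standard exponential. The shift multiplies the joint density by $e^{hv-h^2/2}$. So the density of $E_i'$ at $t>a$ is $e^{-t+h\mu(t)-h^2/4}=e^{-t+g(t)}$, whose integral over $(a,\infty)$ is $e^{-a}$. On $(0,a]$ the density is proportional to $e^{-t}$, and hence equal to it. This proves (i).

Finally, $\mu$ is constant on $(b,\infty)$, so the conditional density given $v$ is proportional to $e^{-t}$ there. The $E_i'$ are independent given $V$, and (iii) follows.
\end{proof}

For small $\delta>0$, put
\begin{equation}\label{a}
a=\rho^{-1}\log(\rho/\delta),\qquad S_u(t)=t+\frac\delta{1-\delta}(t-u)_+ .
\end{equation}
Let $F_\delta$ be the law of $\exp S_a(E)$, with $E$ standard exponential. Its tail is $1/x$ on $[1,e^a]$ and $e^{-\delta a}x^{-(1-\delta)}$ beyond. Since $\delta a\to0$, for $0\le t\le a$ we have
$$
0\le e^{\delta(a-t)}-1\le2\delta(a-t)\le(\delta/\rho)\,e^{\rho(a-t)}=e^{-\rho t}.
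$$
So $F_\delta\in\mathcal H$ for small $\delta$, with $\gamma\ge1+\delta$. The standard Pareto law, with tail $1/x$, belongs to $\mathcal H$ with $\gamma=1$.

\begin{proof}[Proof of Theorem \ref{rate} (ii)]
If two laws of the sample are within $1/2$ in total variation and their values of $\gamma$ differ by at least $\delta$, then under one of them any estimator errs by at least $\delta/2$ with probability at least $1/4$. We construct two such pairs.

\emph{A hidden shift.} Let $\delta=c(\tau_n+s_n)/\lambda_n$, where $c\le1$ is small. The constants $K$ below do not depend on $c$. Take $a$ from \eqref{a}, and put
$$
b=a+2\log^+\big(16\,n\delta^2e^{-a}\big)=a+2\log^+\big(16\,\rho^{-1/\rho}(\delta/\tau_n)^{2+1/\rho}\big).
$$
We check \eqref{cond}. If $s_n\le\tau_n$, then $b=a$ for small $c$ and there is nothing to check. Let $s_n>\tau_n$. Then $\delta\le2cs_n/\lambda_n$ and $b-a+2\le K\lambda_n$. For $t\ge\ell/2$, the left side of \eqref{cond} is at most $Kcs_n\le Kc\sqrt{\bar r_nt}$. If $a<t<\ell/2$, then $2s_n\ge\delta>\rho\sqrt{\tau_n}$, so $\lambda_n\ge(\log n)/K$. The left side is then at most $\delta t\le Kcs_nt/\log n\le Kc\sqrt{\bar r_nt}$. So \eqref{cond} holds for small $c$.

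Take the sequences of Lemma \ref{tilt}. The sequence $\exp E_i$ has the standard Pareto margin, and $\exp S_b(E_i')$ has margin $F_\delta$. By part (iii) of the lemma, the Kullback--Leibler divergence of the law of $(E_i')_{i\le n}$ with respect to that of $(S_b(E_i'))_{i\le n}$ is
$$
nP(E_1'>b)\,\big(-\log(1-\delta)-\delta\big)\le n\delta^2e^{-a-(b-a)/2}\le1/16 .
$$
By Pinsker's inequality and part (ii) of the lemma, the two samples are within $1/2$ in total variation. This gives a lower bound of order $(\tau_n+s_n)/\lambda_n$. That is the order of $\psi_n$ as long as $s_n$ stays below any fixed constant.

\emph{A hidden variance.} By \eqref{iter},
$$
\bar r_n\le\lceil\sqrt n\rceil/n+r(\lceil\sqrt n\rceil)\le K_1\big(r(n^4)+1/\log n\big)
$$
for some $K_1\ge1$. It remains to treat $s_n^2\ge2K_1$. In this case $\eta:=r(n^4)\ge\bar r_n/(2K_1)\ge\psi_n/K$.

Let $(U_i)$ consist of two independent copies of $V^{(n^4)}$, and let $(\xi_i)$ be an independent standard Gaussian white noise in $\Rset^2$. For $u\in\{\eta,\eta/2\}$, put
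$$
X_i=\exp\big(\tfrac12|\xi_i+\sqrt u\,U_i|^2\big).
$$
This sequence is subordinated to $(\xi_i+\sqrt u\,U_i)/\sqrt{1+u}$, for which $R\le r$. Its tail is $x^{-1/(1+u)}$, so $\gamma=1+u$.

Replace $U_i$ by $U_1$ for $1\le i\le n$. Given $U$, this is a shift of the white noise. So it changes the law of the sample by at most $(\sum_{i\le n}\Ex|U_i-U_1|^2)^{1/2}=O(1/n)$ in total variation. After the replacement, $u$ enters only through the law of $\sqrt u\,U_1$. The laws $\mathcal N(0,\eta I_2)$ and $\mathcal N(0,\eta I_2/2)$ are at distance $1/4$. So the two samples are within $1/2$ for large $n$, while their values of $\gamma$ differ by $\eta/2$.
\end{proof}

\begin{rmq}
The second pair consists of exact Pareto laws with $C=1$. So when $s_n\to\infty$, knowing $C$, or even the parametric form of $F$, does not improve the rate.
\end{rmq}

\section{Comparison with the Hill estimator}\label{comparison}

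The Hill estimator of $\gamma$ is
$$
\hat\gamma_H(k)=\frac1k\sum_{i=0}^{k-1}\log X_{n-i:n}-\log X_{n-k:n}.
$$
It puts most of its weight on a bounded part of the Pareto quantile plot, and Lemma \ref{tilt} can distort exactly that part.

\subsection{Lower bounds for the Hill estimator}

\begin{teo}\label{hill}
Let $r$ be a positive envelope, and write $L=\log(n/k)$.
\begin{enumerate}
\item[(i)] If $L\ge10$, there is a subordinated sequence with $d=2$, $R\le r$ and the standard Pareto margin such that
$$
P\Big(|\hat\gamma_H(k)-1|\ge\tfrac1{800}\min\big(\sqrt{r(n)L},\tfrac1{10}\big)\Big)\ge\tfrac13 .
$$
\item[(ii)] Put $\phi_n=\sqrt{r(n)\log(1/r(n))}$. There is $c>0$ such that, for large $n$,
$$
\min_{1\le k<n}\ \sup_{\mathcal P(r)}P\big(|\hat\gamma_H(k)-\gamma|\ge c\phi_n\big)\ge\tfrac13 .
$$
\item[(iii)] For every deterministic sequence $1\le k_n=o(n)$, there is a subordinated sequence with $d=\infty$, $R(j)\to0$ and the standard Pareto margin for which $\hat\gamma_H(k_n)$ does not converge to $1$ in probability.
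\end{enumerate}
\end{teo}

\begin{proof}
Write $H(E)$ for the Hill estimator computed from $(\exp E_i)_{i\le n}$.

(i) Put $\eps=\min(r(n),1/(100L))$. Apply Lemma \ref{tilt} to the envelope equal to $\eps$ for $1\le j\le n$ and to $0$ for $j>n$, with
$$
a=L-5,\qquad b=L+5,\qquad\delta=\sqrt{\eps L}/200 .
$$
Condition \eqref{cond} holds because $12\delta\le\frac18\sqrt{\eps L/2}$. By Lemma \ref{cov} and Chebyshev's inequality,
\begin{equation}\label{thr}
P(E_{n-k:n}\le a)=P(N_n(a)\le k)\le\frac{e^{-5}+e^{1/50}-1}{(1-e^{-5})^2}<0.03 .
\end{equation}
The same bound holds for the sequence $\Lambda(E')$. The variable $D=k^{-1}\sum_{i\le n}(E_i-b)_+$ has mean $e^{-5}$, so $P(D>1/4)<0.03$. Outside these two events,
$$
H(E)-H(\Lambda(E))\ge\delta\,(H(E)-D)\ge\delta\,(H(E)-1/4).
$$
Then $H(E)$ and $H(\Lambda(E))$ cannot both be closer than $\delta/4$ to $1$. Lemma \ref{tilt}(ii) now gives
$$
P\big(|H(E)-1|\ge\delta/4\big)+P\big(|H(\Lambda(E'))-1|\ge\delta/4\big)\ge0.94-0.25>2/3 .
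$$
Both $E$ and $\Lambda(E')$ have standard exponential margins, so one of them proves (i).

(ii) Take $\delta=\phi_n$ in \eqref{a}, so that $a\sim(2\rho)^{-1}\log(1/r(n))$. If $L>a-5$, use (i). Otherwise take independent standard exponential $E_i$. Then
$$
0\le H(S_a(E))-H(E)\le\frac{2\delta}k\sum_{i\le n}(E_i-a)_+ ,
$$
which is at most $\delta/2$ with probability at least $1-4e^{-5}$. The two estimators have targets differing by at least $\delta$. So one of them errs by at least $\delta/4$ with probability at least $1/3$.

(iii) Let $L_n=\log(n/k_n)$. Choose $1=n_0<n_1<\cdots$ such that $t_j=L_{n_j}-5\ge5$ and $2n_{j-1}e^{-t_j}\le2^{-j}$ for $j\ge1$. Use the proof of (i) with $n=n_j$ and $\eps=1/(100L_{n_j})$. It gives a sequence $G^j$ with standard exponential margins such that, at sample size $n_j$,
$$
P\big(|H(G^j)-1|\ge1/8000\big)\ge1/3 .
$$
Take the underlying Gaussian sequences independent. Define $Y^1=G^1$ and
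$$
Y_i^j=G_i^j\ \text{ if }\max(G_i^j,Y_i^{j-1})>t_j,\qquad Y_i^j=Y_i^{j-1}\ \text{ otherwise}.
$$
By induction the pair $(G_i^j,Y_i^{j-1})$ is exchangeable. The condition is symmetric, so $Y_i^j$ is standard exponential. Also $P(Y_i^j\ne Y_i^{j-1})\le2e^{-t_j}$. Hence $Y_i=\lim_jY_i^j$ exists and is standard exponential, and $Y$ agrees with $Y^j$ on $\{1,\dots,n_j\}$ with probability at least $1-2^{-j}$.

The sequences $Y^j$ and $G^j$ have the same values above $t_j$. By \eqref{thr}, at sample size $n_j$,
$$
P\big(|H(Y)-1|\ge1/8000\big)\ge1/3-0.03-2^{-j}.
$$
Finally, $Y$ is subordinated to the joint Gaussian sequence. Its covariance matrices are block diagonal, so $R(m)\le\sup\{1/(100L_{n_j}):n_j\ge m\}$ for $m\ge1$. This tends to $0$.
\end{proof}

\subsection{Examples}

Table \ref{tab} evaluates Theorems \ref{rate} and \ref{hill}(ii) for the usual forms of long memory. The rate of the independent case survives polynomial memory $r(j)\asymp j^{-D}$ exactly when $D>D_*=2\rho/(2\rho+1)$. For $D<D_*$, the logarithmic scale gains a factor of order at least $\log n$ over the Hill estimator. A second transition occurs at $r(j)\asymp1/\log j$, the boundary of Berman's condition. Beyond it, the error of \eqref{cadena} is of smaller order than the square of the worst-case error of the Hill estimator.

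\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
$r(j)$ & & minimax rate $\psi_n$ & lower bound for $\hat\gamma_H$\\
\midrule
$j^{-D}$ & $D>D_*$ & $\tau_n$ & $\tau_n$\\
$j^{-D}$ & $D=D_*$ & $\tau_n(\log n)^{1/2}/\log\log n$ & $\tau_n(\log n)^{1/2}$\\
$j^{-D}$ & $0<D<D_*$ & $n^{-D/2}(\log n)^{-1/2}$ & $n^{-D/2}(\log n)^{1/2}$\\
$(\log j)^{-\nu}$ & $\nu>1$ & $(\log n)^{-(\nu+1)/2}$ & $(\log n)^{-\nu/2}(\log\log n)^{1/2}$\\
$(\log j)^{-\nu}$ & $0<\nu\le1$ & $(\log n)^{-\nu}$ & $(\log n)^{-\nu/2}(\log\log n)^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Worst-case rates on $\mathcal P(r)$, up to constants. The last column holds for every deterministic $k$.}
\label{tab}
\end{table}

These are worst cases over $f$. They do not conflict with the faster rates of \cite{KS}, which rely on the product form of that model.

\section{Conclusions}

For functions of a stationary Gaussian sequence, the $\M$-index can be estimated with no information on how fast the correlations vanish, and one order statistic suffices. Under $\beta$-mixing alone it cannot be estimated consistently. For Hall-type tails and envelopes satisfying \eqref{reg}, the best attainable rate is \eqref{psi}. The logarithmic gain over the Hill estimator sought in \cite{Cadena} is impossible for independent data with unknown $C$, but it does occur under strong memory.

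Three questions are left open: whether Theorem \ref{weak} extends to finite $d\ge2$, what is lost when $\rho$ is also unknown, and what the rate is for envelopes that violate \eqref{reg}.

\appendix
\section{Proof of Theorem \ref{none}}

The diagonal argument is of a kind familiar in estimation from ergodic processes (see e.g. \cite{AN}).

On $[1,\infty)$, write $x^{-2}=\sum_{j\ge0}w_jg_j(x)$, where the $g_j$ are probability densities and
$$
w_0g_0(x)=x^{-3},\qquad w_jg_j(x)=(x^{-2}-x^{-3})\,1_{[2^{j-1},2^j)}(x)\quad(j\ge1).
$$
Put $\eta_j=w_j/(w_0+\dots+w_j)$. Then $\eta_0=1$ and $\sum_j\eta_j<\infty$. Let $I^j$ be a stationary Markov chain on $\{0,1\}$ with $P(I^j_i=1)=\eta_j$. At each step it is redrawn from this law with probability $\theta_j>0$, and otherwise it stays put. Thus $I^0\equiv1$. Let $Y_i^j$ have density $g_j$. All the chains and all the variables $Y_i^j$ are independent.

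Define $X_i=Y_i^J$, where $J$ is the largest $j$ with $I_i^j=1$. Define $X_i^{(m)}$ in the same way, using only $j\le m$. We have $P(J=j)=\eta_j\prod_{l>j}(1-\eta_l)=w_j$. So $X_i$ has tail $1/x$, while the tail of $X_i^{(m)}$ is a multiple of $x^{-2}$ for $x\ge2^m$.

The $\beta$-mixing coefficients of independent sequences are subadditive (\cite{Bradley}, Section 5). So the coefficients of $X$ and of each $X^{(m)}$ at lag $h$ are at most $\sum_{j\ge1}2\eta_j(1-\theta_j)^h$, which tends to $0$.

Suppose an estimator is consistent for all these sequences. Put $n_0=1$. Given $n_{m-1}$, set $\theta_m=1/n_{m-1}$, which fixes the law of $X^{(m)}$. Then choose $n_m>n_{m-1}$ such that the estimator computed from $X_1^{(m)},\dots,X_{n_m}^{(m)}$ is within $1/m$ of $2$ with probability at least $1-1/m$.

For $j>m$, the chain $I^j$ visits $1$ during $\{1,\dots,n_m\}$ with probability at most $\eta_j(1+n_m\theta_j)\le2\eta_j$. So $X$ and $X^{(m)}$ agree on this interval with probability at least $1-2\sum_{j>m}\eta_j$, which tends to $1$. Along $(n_m)$, the estimator computed from $X$ therefore converges to $2$ in probability. But $X$ has tail index $1$, a contradiction.\qed

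\end{document}
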